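# Solving Copula-Based Estimating Equations With Many Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula-based estimating equations put one weight on each observed response and reuse these weights for every regression problem. We ask how large the dimension $d$ of the response may be. Consider a Gaussian copula with Gaussian margins, $n$ observations, $p=o(n-d)$ covariates, and a covariate value drawn from the fitted model. Let $I$ be the mutual information between response and covariates. The estimator is consistent if $I+(p/2)\log\{n/(n-d)\}$ stays below $(1-\epsilon)\log n$, and its weights collapse if this quantity exceeds $(1+\epsilon)\log n$. For fixed $p$, bounded $I$, and $d/n\to\gamma\in(0,1)$, the weights are inconsistent. Yet solutions of regular monotone estimating equations remain $\sqrt n$-consistent and asymptotically normal, a property that sample splitting destroys. For well-conditioned Gaussian copulas with unknown continuous margins and fixed $p$, rank-based weights estimate conditional means of bounded functions at this rate, up to a factor $\sqrt{\log\log n}$.

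*Keywords:* regression, high dimensions, importance sampling, mutual information, ranks

## 1. Introduction

A copula separates the dependence in a random vector from its margins. This has been exploited in mean regression (Noh et al., 2013), quantile regression (Noh et al., 2015), and sparse regression with many covariates (Cai and Zhang, 2018). Nagler and Vatter (2024) turn a fitted copula into weights on the observed responses and solve many regression problems with the same weights. Their response may be a vector, but their theory keeps its dimension $d$ fixed.

One may doubt that the method scales. The weight is a ratio of two copula densities of dimension at least $d$, evaluated at the very observations used for fitting. Once $d$ is comparable to the sample size $n$, its estimation error no longer vanishes. Does the method need a consistent copula estimate? And if not, when does it break down?

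The question arises in their application to asset allocation. There the response holds the returns on five industry portfolios, and the covariates are two economic indicators. An investor may hold far more assets. Unless the margins are Gaussian, a portfolio return is a nonlinear function of all $d$ normal scores, so the problem has no evident low-dimensional reduction.

We answer both questions for the Gaussian copula, without sparsity assumptions. With Gaussian margins and $p=o(n-d)$ covariates, consistency at a typical covariate value depends on whether the *fitted* mutual information is below $\log n$. This allows $d$ to be proportional to $n$. The reason is that overfitting adds noise to the fitted values and removes the same amount of variance from the residuals. The two effects cancel when the weights are evaluated on the training sample.

Section 2 introduces the estimators. Section 3 gives the threshold, convergence rates, and a normal limit, and treats unknown margins. Section 4 returns to asset allocation, and Section 5 relates the results to the literature. Assumptions and proofs are in Appendices A and B.

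## 2. Copula-based estimating equations

### 2.1 Weighted estimating equations

We observe *iid* copies $(Y_i,X_i)$, $i=1,\dots,n$, of $(Y,X)\in\mathbb R^d\times\mathbb R^p$, where $n>d+p$. Write $P_xg=\mathrm E\{g(Y)\mid X=x\}$. The target $\theta^*$ solves $P_xg_\theta=0$ for an identifying function $g_\theta$.

We have $P_xg=\mathrm E\{g(Y)w^*(Y)\}$, where $w^*=c_{Y,X}/(c_Yc_X)$ is a ratio of copula densities. Given an estimate $\hat w$, put
$$W_i=\frac{\hat w(Y_i)}{\sum_j\hat w(Y_j)},\qquad \hat P_xg=\sum_{i=1}^nW_i\,g(Y_i).$$
The estimator $\hat\theta$ of Nagler and Vatter solves $\hat P_xg_\theta=0$.

### 2.2 Estimators for the weight function

Let $\phi_A$ be the $\mathcal N(0,A)$ density on $\mathbb R^p$. We abbreviate $\phi_t=\phi_{t\,\mathrm{Id}}$ and $\phi=\phi_1$.

**Weight Estimator 1** (Fully parametric estimator). Fit Gaussian margins and a Gaussian copula by maximum likelihood. Writing $\hat f$ for the fitted densities, $\hat w(y)=\hat f(x\mid y)/\hat f(x)$. Hence
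$$W_i\propto\phi_S(x-\hat X_i),\tag{1}$$
where $\hat X_i$ are the fitted values from the least squares regression of $X$ on $(1,Y)$, and $S$ is the residual covariance matrix with divisor $n$.

**Weight Estimator 2** (Semiparametric estimator). Replace each coordinate by its normal score $\Phi^{-1}\{\mathrm{rank}/(n+1)\}$, and estimate the copula by the correlation matrix of the scores (Klaassen and Wellner, 1997). The weights $W_i^r$ are given by (1), computed from the scores, with two changes. The matrix $S$ is divided by the common variance of the scores, and $x_k$ is replaced by
$$x_k^r=\Phi^{-1}\bigl[\max(1,\#\{i:X_{ik}\le x_k\})/(n+1)\bigr].$$

### 2.3 The effect of using the data twice

Suppose that $X$ given $Y$ is Gaussian, with affine mean and constant covariance $\Omega$. Let $H$ be the hat matrix of the regression, $h_i=H_{ii}$, and $\bar h=n^{-1}\sum_ih_i$. Given the responses, $\hat X_i$ is Gaussian with covariance $h_i\Omega$ and is independent of $S$. Therefore
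$$\mathrm E\{\phi_S(x-\hat X_i)\mid Y_1,\dots,Y_n,S\}=\phi_{S+h_i\Omega}\{x-\mathrm E(X_i\mid Y_i)\}.\tag{2}$$
The matrix $S$ has conditional mean $(1-\bar h)\Omega$. If the leverages $h_i$ are nearly equal, then $S+h_i\Omega\approx\Omega$. Each weight is then noisy but nearly unbiased.

## 3. Asymptotic theory

### 3.1 Setup and notation

Dimensions, distributions, and identifying functions may change with $n$. We write $|\cdot|$ for the Euclidean and Frobenius norms, and $N=n-d-1$. Let $I_n$ be the mutual information between $Y$ and $X$, and define
$$J_n=I_n+\frac p2\log\frac n{n-d},\qquad \hat I=-\frac12\sum_k\log(1-\hat\rho_k^2),$$
where $\hat\rho_k$ are the sample canonical correlations. Thus $\hat I$ is the mutual information of the fitted model, and $e^{-2\hat I}$ is Wilks' lambda. Lemma 2 shows that $\hat I=\{1+o(1)\}J_n+o_P(1)$ under (A1) and (A2). The second term of $J_n$ is the information created by overfitting.

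For fixed $p$, we also use
$$z(y)=\Omega^{-1/2}\{x-\mathrm E(X\mid Y=y)\},\qquad w(y)=\phi\{z(y)\},$$
so that $w^*=w/\mathrm Ew$. The argument $Y$ is omitted inside expectations.

### 3.2 Main results

This subsection concerns Weight Estimator 1. The first two theorems assume Gaussian data (A1), together with $p=o(n-d)$ and a random $x$ (A2).

**Theorem 1** (Consistency). *Under (A1) and (A2), if $\limsup J_n/\log n<1$, then*
$$\sup_{|g|\le1}\mathrm E|\hat P_xg-P_xg|\to0,$$
*where $g$ may also depend on $x$. Moreover, under (A1) alone and for $x$ drawn from the fitted covariate distribution, this supremum is at most*
$$C\sqrt{p/N}+C\,\mathrm E\min_{0\le s\le1}n^{-s/(1+s)}e^{s\hat I},\tag{3}$$
*with a universal constant $C$.*

No structure is imposed on $g$ or on the covariance matrix. The condition on $J_n$ is sharp: above it, a single observation carries a nonvanishing share of the total weight.

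**Theorem 2** (Collapse). *Under (A1) and (A2), if $\liminf J_n/\log n>1$, then $1/\max_iW_i=O_P(1)$.*

All conditional distribution functions therefore succeed or fail together.

**Corollary 1** (Sharp threshold). *Assume (A1) and (A2). Let $\varphi(Y)$ be real-valued with a continuous distribution, and put*
$$D_n=\sup_t|\hat P_x(\varphi\le t)-P_x(\varphi\le t)|.$$
*If $\limsup J_n/\log n<1$, then $D_n\to_P0$. If $\liminf J_n/\log n>1$, then $1/D_n=O_P(1)$.*

When $I_n=o(\log n)$, the threshold takes the following forms.

| Regime | Critical size |
|---|---|
| $d=o(n)$ | $pd=2n\log n$ |
| $d/n\to\gamma\in(0,1)$ | $p=2\log n/\log\{1/(1-\gamma)\}$ |
| $p\ge3$ fixed, $n-d\asymp n^b$ | $b=1-2/p$ |

We now fix $p$ and let $d/n\to\gamma<1$. The next result needs only the Gaussian linear model for $X$ given $Y$ in (A3). The distribution of $Y$ is otherwise arbitrary.

**Theorem 3** (Rate of convergence). *Assume (A3). Let $\mathcal G$ be a pointwise measurable class of functions bounded by one, with VC-subgraph dimension $v\ge1$. Then*
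$$\sup_{g\in\mathcal G}|\hat P_xg-P_xg|=O_P\bigl(\sqrt{v/n}+\mathrm E|h_1-\bar h|\bigr).$$
*Under (A1), $\mathrm E|h_1-\bar h|\le\sqrt{2d}/n$. Without (A1), this term can be dropped by replacing $S$ in (1) with $(1-h_i)S/(1-\bar h)$, provided that $\Pr(\max_ih_i\le1-\epsilon)\to1$ for some $\epsilon>0$.*

For the limit distribution, take a scalar parameter and a monotone identifying function as in (A4). Write $g=g_{\theta^*}$, and let $-V$ be the slope of $\theta\mapsto\mathrm E(g_\theta w)$ at $\theta^*$. Let $r$ be the Mahalanobis distance of $Y$ from its mean, and $\Pi$ the $L^2$-projection onto affine functions of $Y$. Finally, put
$$\omega=(1-\gamma^2)^{-p/2}\exp\{\gamma|z|^2/(1+\gamma)\}.$$

**Theorem 4** (Weak convergence). *Under (A1), (A3), and (A4),*
$$\sqrt n\,V\sigma_n^{-1}(\hat\theta-\theta^*-\beta_n)\leadsto\mathcal N(0,1),$$
*where*
$$\beta_n=\frac{1-\gamma}{2nV}\,\mathrm E\{gw(|z|^2-p)(r^2-d)\},$$
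$$\sigma_n^2=\mathrm E(g^2w^2\omega)+(1-\gamma)\,\mathrm E|\Pi(gwz)|^2+\frac{1-\gamma^2}2\,|\mathrm E(gwzz^\top)|^2.$$
*Here $\beta_n=O(\sqrt d/n)$ and $\sigma_n\asymp1$, so $\hat\theta-\theta^*=O_P(n^{-1/2})$.*

At $\gamma=0$, the three variance terms come from the sample average, the regression coefficients, and the residual covariance. For $\gamma>0$, the noise in the weights enters through the factor $\omega$. The bias is $o(n^{-1/2})$ if $g$ depends on $Y$ through $o(n)$ linear forms.

### 3.3 Variants of the estimator

Theorem 4 holds although the weights are inconsistent. Two natural modifications, sample splitting and integration against the fitted model, lose consistency altogether.

**Proposition 1.** *Assume (A1) and (A3) with $\gamma>0$.*

1. *The weights satisfy*
$$\frac1n\sum_i\{nW_i-w^*(Y_i)\}^2\ge(1-\gamma^2)^{-p/2}-1+o_P(1).$$
2. *If $\hat w$ is applied to $n$ new responses, the weighted mean of a uniformly bounded $g$ is*
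$$\frac{\mathrm E(gw^{1/\tau})}{\mathrm E(w^{1/\tau})}+o_P(1),\qquad\tau=1+\frac{\gamma^2}{1-\gamma}.$$
3. *If $X$ and $Y$ are independent, the law of $(r^2-d)/\sqrt{2d}$ under $\hat f(\cdot\mid x)$ converges weakly in probability to $\mathcal N(0,1+\gamma)$. Under $P_x$, it converges to $\mathcal N(0,1)$.*

For example, let $X=Y^{(1)}+\varepsilon$, where the first response coordinate $Y^{(1)}$ and the independent error $\varepsilon$ are standard normal. The conditional law of $Y^{(1)}$ is $\mathcal N(x/2,1/2)$. Sample splitting estimates $\mathcal N\{x/(1+\tau),\tau/(1+\tau)\}$ instead.

Lastly, we estimate all margins by ranks. In the next theorem, $W_i$ denotes Weight Estimator 1 applied to the unobserved Gaussian scores $\Phi^{-1}\{F_j(\cdot)\}$ of the data and of $x$.

**Theorem 5** (Semiparametric estimator). *Assume a well-conditioned Gaussian copula as in (A5).*

1. *If $p$ is fixed and $x$ is deterministic with bounded Gaussian scores, then $\sum_i|W_i^r-W_i|=O_P(\sqrt{\log\log n/n})$.*
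2. *If $x$ is an independent copy of $X$ and $\limsup J_n/\log n<1$, then $\sum_i|W^r_i-W_i|\to_P0$.*

In these two settings, the rank-based estimator inherits the rate of Theorem 3, up to the additional term, and the consistency of Theorem 1, respectively.

## 4. Application: asset allocation

Let $Y$ hold the returns on $d$ assets, with arbitrary continuous margins. Suppose that the conditions of Theorem 5(1) hold, so that $d$ may be as large as $0.9n$, say. Let the portfolio $b$ range over a prespecified $k$-dimensional subspace.

The sets $\{y:b^\top y\le t\}$ have VC dimension at most $k+1$. By Theorems 3 and 5, the rank-based weights estimate the conditional distribution functions of all these portfolios uniformly at rate $\{(k+\log\log n)/n\}^{1/2}$. The number of assets does not enter this rate. The weights are positive, so the estimated quantiles still cannot cross.

Covariates are much more expensive than assets. For Gaussian data with $d=n/2$ and a newly observed $x$, Corollary 1 shows that $p\sim3\log n$ covariates make the estimated distribution of every nonzero portfolio inconsistent. This holds even if they are independent of the returns. Comparing $\hat I$ with $\log n$ gives a simple diagnostic.

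## 5. Discussion

Our results have close connections to several lines of work.

- Corollaries 1 and 2 of Nagler and Vatter (2024) give $\sqrt n$-limits for parametric and semiparametric copulas in fixed dimension. We treat one copula family, but with $d$ proportional to $n$. Adragni and Cook (2009) also weight observed responses by an estimate of $f(x\mid Y_i)$, for prediction through inverse regression.
- Chatterjee and Diaconis (2018) show that importance sampling with known weights typically needs a sample size exponential in the Kullback–Leibler divergence. Step 1 of our proof of Theorem 1 is their truncation argument. For independent weights, collapse is studied by Ben Arous et al. (2005) and Bengtsson et al. (2008). Our weights are fitted to the sample they reweight, and the fitted model is itself inconsistent. The new points are that they still recover the true conditional law, and that overfitting shifts the threshold by an explicit amount.
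- The general theory of Gauss and Nagler (2024) for estimating equations of diverging dimension builds on consistent estimation of the parameter vector. Two-step estimators typically acquire a first-order bias once the first step has about $\sqrt n$ regressors (Cattaneo et al., 2019). For logistic propensity weights, Su et al. (2023) need $n\gtrsim d^2$, or $n\gtrsim d^{3/2}$ after debiasing. Jiang et al. (2022) reach $d\asymp n$ by adding a linear outcome model. Theorem 4 reaches $d\asymp n$ for the unmodified copula weights, with no model for $g$.

The threshold is a property of the estimator and is not a minimax bound. Suppose we pool $M$ independent random rotations of the centered sample, as in rotation tests (Langsrud, 2005). The proof of Theorem 1 then gives (3) with $nM$ in place of $n$ in the second term.

Several questions remain open. We do not treat $J_n/\log n\to1$, collapse of the rank-based weights, or the bootstrap. The factor $\sqrt{\log\log n}$ may be an artifact of the proof. And the cancellation in (2) uses the Gaussian form of $X$ given $Y$, so other copula families need a separate analysis.

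## Appendix A. Assumptions

**(A1)** $(Y,X)$ has a nonsingular Gaussian distribution.

**(A2)** $p/(n-d)\to0$, and one of the following holds: (i) given the data, $x$ is drawn from the fitted density $\hat f(x)$; (ii) $x$ is an independent copy of $X$ and $p^2/n\to0$.

**(A3)** $p$ is fixed, $x$ is deterministic, and $d/n\to\gamma\in[0,1)$. Given $Y$, $X$ is Gaussian with affine mean and constant nonsingular covariance $\Omega$. Further, $\liminf\mathrm Ew>0$.

**(A4)** $\theta\in\mathbb R$, the function $g_\theta(y)$ is nonincreasing in $\theta$, and $\hat\theta$ is a point where $\theta\mapsto\hat P_xg_\theta$ vanishes or changes sign. For $g=g_{\theta^*}$, we have $\mathrm E|g|^3=O(1)$ and $\liminf\mathrm E(g^2w^2)>0$. There is a positive $V\asymp1$ such that, for every $t\in\mathbb R$, the function $g^t=g_{\theta^*+t/\sqrt n}$ satisfies
$$\mathrm E(g^t-g)^2\to0,\qquad\sqrt n\,\mathrm E(g^tw)=-Vt+o(1).$$

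**(A5)** $(Y,X)$ has continuous margins and a Gaussian copula whose correlation matrix has eigenvalues bounded away from zero and infinity. Further, $\limsup d/n<1$ and $p=O(n^{1/2-\epsilon})$ for some $\epsilon>0$.

Known transformations of the margins of $Y$ can be absorbed in $g$, so (A1) covers them. Under (A1), the last condition in (A3) says that $I_n$ and the Mahalanobis norm of $x$ are bounded. Assumption (A4) holds for means, expectiles, and quantiles of a statistic $\varphi(Y)$ under the usual moment and density conditions, imposed uniformly in $n$.

## Appendix B. Proofs

Constants $C$ may change from line to line. The data matrices are $\mathbf Y$ and $\mathbf X$, and $\|\cdot\|_1$ is the total variation norm.

### B.1 The sample given the fit

Let $T$ consist of the sample mean and covariance matrix, and put $m=n-1$. Let $\nu_{k,m}$ be the law of the first $k$ coordinates of a uniform point on the sphere of radius $\sqrt m$ in $\mathbb R^m$. Its density is
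$$\frac{\Gamma(m/2)}{\Gamma\{(m-k)/2\}(\pi m)^{k/2}}\,(1-|u|^2/m)_+^{(m-k-2)/2}.$$
For $k\le m/2$ and $m\ge8$, this density is log-concave. Its ratio to the standard normal density is largest at $|u|^2=k+2$, and Stirling's formula gives (cf. Diaconis and Freedman, 1987)
$$\nu_{k,m}\le(1+Ck/m)\,\mathcal N(0,\mathrm{Id}_k).\tag{4}$$

Assume (A1) and condition on $T$. By rotation invariance, the centered and whitened observations are distributed as the first $d+p$ coordinates of $\sqrt m\,Ov_1,\dots,\sqrt m\,Ov_n$. Here $O$ is a Haar orthogonal matrix, and the $v_i\in\mathbb R^m$ are unit vectors with $v_i^\top v_j=-1/m$ for $i\ne j$.

Let $\nu$ and $\tilde P$ be the laws of $Y_1$ and $(Y_1,X_1)$ given $T$. These are the unbiased estimators of Ghurye and Olkin (1969). Define
$$\iota(y,x)=\log\frac{\hat f(x\mid y)}{\hat f(x)},\qquad Q(dy,dx)=\nu(dy)\,\hat f(x\mid y)\,dx.$$

**Lemma 1.** *Assume (A1), and let $p/N$ be below a sufficiently small universal constant. Then:*

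1. *$\mathrm{var}\{\sum_i\psi(Y_i)\mid T\}\le3n\int\psi^2d\nu$ for every $\psi$, which may depend on $T$.*
2. *$\|Q-\tilde P\|_1\le C\sqrt{p/N}$.*
3. *$\int e^{s(\iota-\hat I)}dQ\le2e^{s^2\hat I}$ for $|s|\le1$.*

*Proof.* (1) The argument is familiar from Kac's walk (Carlen et al., 2003). View $\psi$ as a function on the sphere, with spherical harmonic components $\psi_l$. The Funk–Hecke formula gives
$$\mathrm{cov}\{\psi(Y_1),\psi(Y_2)\mid T\}=\sum_{l\ge1}G_l(-1/m)\|\psi_l\|_2^2,\qquad G_l(t)=\mathrm E\bigl(t+\mathrm i\sqrt{1-t^2}\,\zeta\bigr)^l,$$
where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$. We have $G_1(-1/m)<0$, and $|G_l(t)|\le t^2+1/(m-1)$ for $l\ge2$. The claim follows from $1+m\{m^{-2}+1/(m-1)\}\le3$.

(2) Let $U$ be the whitened $Y_1$. It has law $\nu_{d,m}$ under both measures. Given $U$, the residual $S^{-1/2}(X_1-\hat X_1)$ is standard normal under $Q$. Under $\tilde P$, it is $\vartheta$ times a $\nu_{p,N}$-vector, where $\vartheta^2=(m-|U|^2)/N$. By (4) and Pinsker's inequality, these conditional laws are within $Cp/N+C\sqrt p\,|\vartheta^2-1|$ of each other. Since $N\vartheta^2/m\sim\mathrm{Beta}(N/2,d/2)$,
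$$\mathrm E\vartheta^2=1,\qquad\mathrm{var}(\vartheta^2)=\frac{2d}{N(m+2)}\le\frac2N.\tag{5}$$
Averaging over $U$ proves the claim.

(3) Under the fitted Gaussian law, $\iota=\hat I+\sum_k\hat\rho_k(A_k^2-B_k^2)/2$. Here $A_k$ and $B_k$ are the standardized sum and difference of the $k$th pair of canonical variates, so they are independent standard normal. By Bernoulli's inequality, the expectation of $e^{s(\iota-\hat I)}$ is
$$\prod_k(1-s^2\hat\rho_k^2)^{-1/2}\le\prod_k(1-\hat\rho_k^2)^{-s^2/2}=e^{s^2\hat I}.$$
The density $\hat f(x\mid y)$ depends on $y$ only through $\min(p,d)$ canonical variates. By (4), passing to $Q$ costs at most a factor two. ∎

**Lemma 2.** *Under (A1), if $p/N\to0$, then $\hat I=\{1+o(1)\}J_n+o_P(1)$.*

*Proof.* We have $2\hat I=\log(\det\hat\Sigma_X/\det S)$ and $2I_n=\log(\det\Sigma_X/\det\Omega)$. The matrices $n\hat\Sigma_X$ and $nS$ are Wishart, with $m$ and $N$ degrees of freedom and scales $\Sigma_X$ and $\Omega$. Bartlett's decomposition of each determinant gives
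$$\hat I-I_n=\frac12\sum_{j=1}^p\log\Bigl(1+\frac d{n-d-j}\Bigr)+O_P(\sqrt{p/N}).$$
Each logarithm is $\{1+o(1)\}\log\{n/(n-d)\}$, uniformly in $j$. ∎

If $p^2/n\to0$, Pinsker's inequality shows that the fitted and true laws of $X$ are $o_P(1)$ apart in total variation. It therefore suffices to prove Theorems 1 and 2 under (A2)(i).

### B.2 Proof of Theorem 1

We may assume that $p/N$ is small, since (3) is trivial otherwise. Put
$$A(g)=\frac1n\sum_ig(Y_i)e^{\iota(Y_i,x)},\qquad\bar A(g)=\int ge^\iota d\nu.$$

*Step 1: the sample average.* Given $T$, the point $x$ is independent of the sample. Let $M_s=\int e^{s\iota}dQ$. Truncate the weights at a level $b$ and apply Lemma 1(1) to the truncated part. For $s\in[0,1]$, this gives
$$\mathrm E\{|A(g)-\bar A(g)|\mid T\}\le(3b^{1-s}M_s/n)^{1/2}+2b^{-s}M_s.$$
Choose $b^{1+s}=nM_s$. Since $M_s\le2e^{s(1+s)\hat I}$ by Lemma 1(3), the right side is at most $Cn^{-s/(1+s)}e^{s\hat I}$.

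*Step 2: a change of measure.* Define
$$h=\{1+(x-\bar X)^\top\hat\Sigma_X^{-1}(x-\bar X)\}/n.$$
If $h<1$, let $\tilde P_x$ be the law of $Y_1$ given $T$ and $X_1=x$. Otherwise put $\tilde P_x=0$. By (4), the $X$-margin of $\tilde P$ is within $Cp/n$ of $\hat f(x)\,dx$. Lemma 1(2) now yields
$$\mathrm E|\bar A(g)-\tilde P_xg|\le C\sqrt{p/N}.\tag{6}$$

*Step 3: the true conditional law.* Condition on $(\mathbf X,x)$ and regress $Y$ on $(1,X)$. Write $P_x=\mathcal N(\mu,\Sigma_{Y\mid X})$. The prediction at $x$ and the residual covariance can be represented as
$$\hat\mu=\mu+\sqrt h\,\eta_0,\qquad nS_Y=\sum_{j=1}^{m-p}\eta_j\eta_j^\top,$$
with *iid* $\eta_j\sim\mathcal N(0,\Sigma_{Y\mid X})$.

Suppose $h<1$. By the spherical representation, $\tilde P_x$ is the law of $\hat\mu+\sqrt{1-h}\,(nS_Y)^{1/2}\zeta$, where $\zeta$ holds $d$ coordinates of a uniform unit vector in $\mathbb R^{m-p}$. But $(nS_Y)^{1/2}\zeta$ also has the law of $\eta_j$ given $S_Y$, for each $j\ge1$. Hence $\tilde P_xg$ is the conditional expectation, given $(\eta_0,S_Y)$, of
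$$\frac1{m-p}\sum_{j=1}^{m-p}g\bigl(\mu+\sqrt h\,\eta_0+\sqrt{1-h}\,\eta_j\bigr).$$

Each argument of $g$ has law $P_x$, and two of them have cross-covariance $h\Sigma_{Y\mid X}$. By Mehler's formula, two summands have covariance at most $h$. Jensen's inequality gives
$$\mathrm E\{(\tilde P_xg-P_xg)^2\mid\mathbf X,x\}\le h+1/(m-p).$$
This bound is trivial for $h\ge1$, and $\mathrm Eh=(p+1)/n$.

The three steps show that $\mathrm E|A(g)-P_xg|$ is bounded by (3). So is $\mathrm E|\hat P_xg-P_xg|$, because $|\hat P_xg-A(g)|\le|A(1)-1|$. Below the threshold, Lemma 2 gives a $\kappa<1$ such that $\Pr(\hat I\le\kappa\log n)\to1$. The minimum in (3) is at most one, and choosing $s>0$ with $\kappa(1+s)<1$ shows that its expectation vanishes. ∎

### B.3 Proofs of Theorem 2 and Corollary 1

By Lemma 2, we may work on the event $\hat I\ge\kappa\log n$ for some $\kappa>1$. Choose $\eta\in(0,1)$ with $\kappa(1-\eta)>1$, and put
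$$\epsilon=\frac\eta4\Bigl\{1-\frac1{\kappa(1-\eta)}\Bigr\}.$$

Given $(T,x)$, let $\bar F(t)=\nu(\iota>t)$. The function $\iota$ is a nonconstant concave quadratic in the canonical variates, whose density is log-concave. Hence $\bar F$ is continuous and, by Prékopa's theorem, log-concave. Fix a large $L$ and choose $t_0$ with $\bar F(t_0)=L/n$. We will bound the slope of $\log\bar F$ to the left of $t_0$.

Lemma 1(3) with $s=-\eta$ and Markov's inequality show that, with probability at least $1-2/L$,
$$\int e^{(1-\eta)\iota}d\nu\le Le^{-\eta(1-\eta)\hat I}.$$
The left side is at least $e^{(1-\eta)t_0}L/n$. Therefore
$$t_0\le\frac{\log n}{1-\eta}-\eta\hat I.$$

Next, Lemma 1(3) gives $Q(|\iota-\hat I|\ge\epsilon\hat I)\le4e^{-\epsilon^2\hat I/4}$, and (6) gives $\int e^\iota d\nu\to_P1$. With probability tending to one, the integral of $e^\iota$ over $\{|\iota-\hat I|<\epsilon\hat I\}$ thus exceeds $1/2$. For $t_1=(1-\epsilon)\hat I$, it follows that $\bar F(t_1)\ge e^{-(1+\epsilon)\hat I}/2$.

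Put $\delta=(1+\epsilon)\hat I-\log n+\log(2L)$, which lies in $(0,2\hat I]$ for large $n$. We have shown that $\log\{\bar F(t_0)/\bar F(t_1)\}\le\delta$, while
$$t_1-t_0\ge\delta+\eta\Bigl(\hat I-\frac{\log n}{1-\eta}\Bigr)-2\epsilon\hat I-\log(2L)\ge\delta+\epsilon\hat I.$$
With $\alpha=2/(2+\epsilon)<1$, log-concavity now gives $\bar F(t)\le\bar F(t_0)e^{\alpha(t_0-t)}$ for all $t\le t_0$. Consequently,
$$n\int_{\iota\le t_0}e^\iota d\nu\le n\int_{-\infty}^{t_0}e^t\bar F(t)\,dt\le\frac{Le^{t_0}}{1-\alpha}.$$

By Markov's inequality, the weights not exceeding $e^{t_0}$ sum to at most $L^2e^{t_0}/(1-\alpha)$, with conditional probability at least $1-1/L$. The number of larger weights has conditional mean $L$ and, by Lemma 1(1), variance at most $3L$. It lies in $[1,2L]$ with probability at least $1-3/L$. Altogether,
$$\Pr\bigl\{1/\max_iW_i\le2L+L^2/(1-\alpha)\bigr\}\ge1-6/L-o(1),$$
which proves Theorem 2.

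For the first claim of Corollary 1, apply Theorem 1 at the conditional $j/k$-quantiles of $\varphi(Y)$, use monotonicity, and let $k\to\infty$. The second claim follows from $D_n\ge\max_iW_i/2$. ∎

### B.4 Proof of Theorem 3

By affine equivariance, take $\Omega=\mathrm{Id}$. Let $\mathcal E$ be the $n\times p$ matrix of regression errors, and $\xi_i$ the rows of $H\mathcal E$. Subscripts $i$ on $g$, $z$, and $w$ denote evaluation at $Y_i$. Put
$$c=1-\bar h,\qquad\hat w_i=\phi_S(z_i-\xi_i),\qquad B(g)=\frac1n\sum_ig_i\hat w_i.$$
The matrix $S=\mathcal E^\top(\mathrm{Id}-H)\mathcal E/n$ satisfies $\mathrm E|S-c\,\mathrm{Id}|^2\le C/n$. Hence the event $\mathcal A=\{|S-c\,\mathrm{Id}|\le c/2\}$ has probability tending to one. On $\mathcal A$, all Gaussian densities below have bounded derivatives. By (2),
$$|\mathrm E(\hat w_i\mid\mathbf Y,S)-w_i|\le C\bigl(|S-c\,\mathrm{Id}|+|h_i-\bar h|\bigr).\tag{7}$$

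Given $(\mathbf Y,S)$, the variable $\sqrt n\,B(g)$ is a function of a standard Gaussian matrix. Since $H$ is a projection, its Lipschitz constant is at most $C(n^{-1}\sum_ig_i^2)^{1/2}$. By linearity in $g$ and Gaussian concentration, the centered process is sub-Gaussian for the empirical $L^2$-distance.

The covering numbers of $\mathcal G$ are at most $(C/\epsilon)^{Cv}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Dudley's inequality bounds the expected supremum of the centered process by $C\sqrt v$. By symmetrization, the same bound holds for $n^{-1/2}\sum_i\{g_iw_i-\mathrm E(gw)\}$. The rate follows from (7) and
$$|\hat P_xg-P_xg|\le\{|B(g)-\mathrm E(gw)|+|B(1)-\mathrm Ew|\}/\mathrm Ew.$$

For the modified weights, the covariance in (2) becomes $\mathrm{Id}+(1-h_i)(S/c-\mathrm{Id})$. This removes the last term of (7), and the condition on $\max_ih_i$ keeps the derivatives bounded.

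Under (A1), $h_1=(1+|U|^2)/n$, so (5) gives $\mathrm E(h_1-\bar h)^2\le2d/n^2$. ∎

For later use, (7), the Cauchy–Schwarz inequality, and the Gaussian Poincaré inequality show under (A1) and (A3) that every $g\in L^2$ satisfies
$$\mathrm E\bigl\{|B(g)-\mathrm E(gw)|1_{\mathcal A}\bigr\}\le C(\mathrm Eg^2/n)^{1/2}.\tag{8}$$

### B.5 The hat matrix

**Lemma 3.** *Let $Y\sim\mathcal N(0,\mathrm{Id}_d)$ and $d/n\to\gamma\in[0,1)$. Let $a_i=a(Y_i)$ for a uniformly bounded function $a$. Up to $o_P(1)$ terms,*

1. $n^{-1/2}\sum_ia_i(h_i-\bar h)=(1-\gamma)n^{-1/2}\mathrm E\{a(|Y|^2-d)\}$,
2. $n^{-1}\sum_{i\ne j}H_{ij}a_ia_j=(1-\gamma)\mathrm E(\Pi a)^2$,
3. $n^{-1}\sum_{i\ne j}H_{ij}^2a_ia_j=\gamma(1-\gamma)(\mathrm Ea)^2$,
4. $n^{-1}\sum_{i\ne j}|H_{ij}|^3=0$.

*Proof.* We first omit the intercept, so that $H$ projects onto the columns of $\mathbf Y$. Fix $k\le4$, and let $G=\sum_{i>k}Y_iY_i^\top$ and $q=(Y_i^\top G^{-1}Y_j)_{i,j\le k}$. By Woodbury's identity, the leading $k\times k$ block of $\mathrm{Id}-H$ is $(\mathrm{Id}+q)^{-1}$.

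*Claims 1, 3, and 4.* For $\gamma=0$, they follow from $\mathrm{var}(h_1)\le2d/n^2$ and $|H|^2=d$. Let $\gamma>0$, $k=4$, and $\Gamma=(Y_i^\top Y_j)_{i,j\le4}$. By Muirhead (1982, Theorem 3.2.11),
$$q=\Gamma^{1/2}\Lambda^{-1}\Gamma^{1/2},\tag{9}$$
where $\Lambda$ is standard Wishart with $n-d$ degrees of freedom and is independent of $Y_1,\dots,Y_4$. The leading block of $H$ is therefore $\Gamma^{1/2}(\Gamma+\Lambda)^{-1}\Gamma^{1/2}$. With $\gamma_n=d/n$, a Taylor expansion shows that it equals
$$\gamma_n\mathrm{Id}+(1-\gamma_n)\frac{\Gamma-d\,\mathrm{Id}}n-\gamma_n\frac{\Lambda-(n-d)\mathrm{Id}}n+O(n^{-1}).$$
The remainder bound holds in every $L^j$, $j<\infty$, because $H$ is bounded. This gives claim 4.

The expansion also shows that $\sqrt n\,a_i(h_i-\gamma_n)$, $i=1,2$, are within $o(1)$ in $L^2$ of independent variables. The same is true of $nH_{12}^2a_1a_2$ and $nH_{34}^2a_3a_4$. By exchangeability, the left sides of claims 1 and 3 have vanishing variance.

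The mean in claim 1 can be read off the expansion. For claim 3, Bessel's inequality gives $|\mathrm E\{a(YY^\top-\mathrm{Id})\}|\le C$, so
$$\mathrm E(a_1a_2\Gamma_{12}^2)=|\mathrm E(aYY^\top)|^2=d(\mathrm Ea)^2+O(\sqrt d).$$
The mean is thus $\{(1-\gamma)^2\gamma+\gamma^2(1-\gamma)\}(\mathrm Ea)^2+o(1)$, as required.

*The residual sum of squares.* Let $b$ be $a$ minus its projection onto linear functions. All moments of $b$ are bounded, and $\mathrm E(bY)=0$. Identifying $a$ and $b$ with their vectors of values, we show that
$$n^{-1}a^\top(\mathrm{Id}-H)a=n^{-1}b^\top(\mathrm{Id}-H)b=(1-\gamma)\mathrm Eb^2+o_P(1).\tag{10}$$
We use that all moments of $n\|G^{-1}\|_{op}$ are eventually bounded (Halko et al., 2011, Proposition A.3).

Take $k=2$. Then $H_{12}=q_{12}/\det(\mathrm{Id}+q)$ differs from $q_{12}/\{(1+q_{11})(1+q_{22})\}$ by at most $|q_{12}|^3$. Hence
$$\mathrm E(b_1b_2H_{12})=\mathrm E(e^\top G^{-1}e)+O(n^{-3/2}),\qquad e=\mathrm E\{b_1Y_1/(1+q_{11})\mid G\}.$$
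Since $\mathrm E(bY)=0$, we may subtract $1/(1+\mathrm{tr}\,G^{-1})$ from $1/(1+q_{11})$ in the definition of $e$. Bessel's inequality then gives $|e|^2\le C|G^{-1}|^2$. Thus $\mathrm E(b_1b_2H_{12})=O(n^{-3/2})$. Together with $h_1\to_P\gamma$, this proves (10) in expectation.

Deleting observation $i$ changes the residual sum of squares by at most $(b_i-\hat\beta_{-i}^\top Y_i)^2$, where $\hat\beta_{-i}$ is the leave-one-out coefficient. Its squared norm is at most $\|G^{-1}\|_{op}\sum_jb_j^2$, with $G$ omitting $Y_i$, and so it has bounded moments. By the Efron–Stein inequality, the residual sum of squares has variance $O(n)$. This proves (10).

*The intercept and claim 2.* The intercept adds $uu^\top$ to $H$, where $u$ is the unit vector proportional to $(\mathrm{Id}-H)\mathbf 1$. This changes the left sides of claims 1, 3, and 4 by $O(n^{-1/2})$. By (10) and polarization, the enlarged matrix satisfies
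$$n^{-1}a^\top(\mathrm{Id}-H)a=(1-\gamma)\mathrm E(a-\Pi a)^2+o_P(1).$$
Subtracting this from $n^{-1}\sum_i(1-h_i)a_i^2=(1-\gamma)\mathrm Ea^2+o_P(1)$ gives claim 2. ∎

### B.6 Proof of Theorem 4

Standardize $Y$ and keep the notation of B.4. We argue along subsequences on which the bounded constants below converge.

First let $g$ be any uniformly bounded function, and put $M=\mathrm E\{g\nabla^2\phi(z)\}$. The derivative of $\phi_A$ in $A$ is $\nabla^2\phi_A/2$. Moreover, $n^{-1}\sum_ig_i\nabla^2\phi_c(z_i-\xi_i)=M+o_P(1)$, by Gaussian convolution and the Poincaré inequality. Taylor expansions in $S$ and $h_i$ therefore give
$$\sqrt n\{B(g)-\mathrm E(gw)\}=T_0+T_1+T_2+T_3+o_P(1),$$
where
$$\begin{aligned}
T_0&=\frac1{2\sqrt n}\sum_ig_iw_i(|z_i|^2-p)(h_i-\bar h),&
T_1&=\frac1{\sqrt n}\sum_i\{g_iw_i-\mathrm E(gw)\},\\
T_2&=\frac1{\sqrt n}\sum_ig_i\{\phi_c(z_i-\xi_i)-\phi_{c+h_i}(z_i)\},&
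T_3&=\frac{\sqrt n}2\mathrm{tr}\{M(S-c\,\mathrm{Id})\}.
\end{aligned}$$
Lemma 3(1) identifies $T_0$ with the stated bias $\sqrt nV\beta_n$, up to $o_P(1)$. The term $T_1$ is an *iid* sum and depends only on $\mathbf Y$. The term $T_3$ is independent of $(\mathbf Y,\xi)$ and asymptotically normal with variance $(1-\gamma)|M|^2/2$.

We compute the variance of $T_2$ given $\mathbf Y$. For fixed $z$ and $\xi\sim\mathcal N(0,\gamma\,\mathrm{Id})$,
$$\mathrm E\,\phi_{1-\gamma}(z-\xi)^2=\{4\pi(1-\gamma)\}^{-p/2}\phi_{(1+\gamma)/2}(z)=\phi(z)^2\omega.\tag{11}$$
The diagonal terms thus contribute $\mathrm E\{g^2w^2(\omega-1)\}+o_P(1)$.

For $i\ne j$, we have $\mathrm{cov}(\xi_i,\xi_j\mid\mathbf Y)=H_{ij}\mathrm{Id}$. Expand in $H_{ij}$, using Gaussian integration by parts. The conditional covariance of $\phi_c(z_i-\xi_i)$ and $\phi_c(z_j-\xi_j)$ is
$$\sum_{l=1}^2\frac{H_{ij}^l}{l!}\bigl\langle\nabla^l\phi_{c+h_i}(z_i),\nabla^l\phi_{c+h_j}(z_j)\bigr\rangle+O(|H_{ij}|^3).$$
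The matrices $(H_{ij}^l1_{i\ne j})$, $l=1,2$, have bounded operator norm. We may therefore replace $\phi_{c+h_i}$ by $\phi$ at a total cost of $o_P(1)$. Lemma 3 now yields
$$\mathrm{var}(T_2\mid\mathbf Y)=\mathrm E\{g^2w^2(\omega-1)\}+(1-\gamma)\mathrm E|\Pi(gwz)|^2+\tfrac12\gamma(1-\gamma)|M|^2+o_P(1).$$

For normality we use Chatterjee (2009, Theorem 2.2). If a smooth function $F$ of a standard Gaussian vector has $|\nabla F|\le\kappa_1$ and $\|\nabla^2F\|_{op}\le\kappa_2$, its law is within $C\kappa_1\kappa_2/\mathrm{var}(F)$ in total variation of the normal law with the same mean and variance. For $T_2$ as a function of $\mathcal E$, we can take $\kappa_1=C$ and $\kappa_2=C/\sqrt n$. So $T_2$ is conditionally asymptotically normal, or negligible if its variance vanishes.

It follows that $T_1$, $T_2$, and $T_3$ have independent normal limits. When $\mathrm E(gw)=0$, we have $M=\mathrm E(gwzz^\top)$, and the variances add up to $\sigma_n^2$.

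The scaled bias and the variances are Lipschitz in $g$ on bounded subsets of $L^2$, uniformly in $n$. Truncation and (8) thus extend the limit to the function $g$ in (A4). By (8) again,
$$\sqrt n\,B(g^t)=\sqrt n\,B(g)-Vt+o_P(1).$$
Finally, monotonicity gives
$$\Pr\{B(g^t)<0\}\le\Pr\{\sqrt n(\hat\theta-\theta^*)\le t\},\qquad\Pr\{\sqrt n(\hat\theta-\theta^*)<t\}\le\Pr\{B(g^t)\le0\}.$$
The theorem follows because the limit is continuous. ∎

### B.7 Proof of Proposition 1

(1) We may replace $S$ by $c\,\mathrm{Id}$. By (11) and the Poincaré inequality,
$$n^{-1}\sum_i(\hat w_i-w_i)^2=\mathrm E\{w^2(\omega-1)\}+o_P(1).$$
Now use $B(1)=\mathrm Ew+o_P(1)$, $\omega\ge(1-\gamma^2)^{-p/2}$, and $\mathrm Ew^2\ge(\mathrm Ew)^2$.

(2) Condition on $\mathbf Y$ and two new responses $Y_1',Y_2'$. The prediction errors at these points are Gaussian, with covariances
$$n^{-1}\{1+(Y_i'-\bar Y)^\top\hat\Sigma_Y^{-1}(Y_j'-\bar Y)\}\,\mathrm{Id}.$$
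By the Wishart identity behind (9), these converge in probability to $1_{i=j}\,\gamma(1-\gamma)^{-1}\mathrm{Id}$. After replacing $S$ by $c\,\mathrm{Id}$, the unnormalized weighted average therefore has vanishing variance. Its mean is $\mathrm E\{g\phi_\tau(z)\}+o(1)$, where $\tau=1-\gamma+\gamma/(1-\gamma)$. It remains to note that $\phi_\tau\propto\phi^{1/\tau}$.

(3) For standardized $Y$, the fitted law is $\mathcal N(\hat\mu,S_Y)$, as in B.2. Standard Wishart facts give $|\hat\mu|+\|S_Y\|_{op}=O_P(1)$, $\mathrm{tr}\,S_Y=d+O_P(1)$, and $\mathrm{tr}\,S_Y^2/d\to_P1+\gamma$. Diagonalize $S_Y$ and apply Lyapunov's theorem. ∎

### B.8 Proof of Theorem 5

Ranks are invariant, so take the margins to be standard normal and write $\mathbf X=\mathbf YK+\mathcal E$. Let $\mathbf Y+D_Y$ and $\mathbf X+D_X$ be the matrices of normal scores. Put $\ell=\log\log n$ and $\epsilon_n=(p\ell/n)^{1/2}$. A superscript $r$ marks rank-based quantities.

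*Step 1: the scores.* The empirical measure of $n$ standard normal variables has expected squared 2-Wasserstein distance $O(\ell/n)$ from $\Phi$ (Bobkov and Ledoux, 2019, Corollary 6.14). For the uniform measure on the points $\Phi^{-1}\{i/(n+1)\}$, the squared distance is $O(1/n)$, because $(\Phi^{-1})'(u)\le C/\min(u,1-u)$. Hence every column of $D_Y$ and $D_X$ has expected squared norm $O(\ell)$, and the variance of the scores is $1+O(n^{-1/2})$.

Each column of $D_Y$ is the same centered function of the corresponding column of $\mathbf Y$. Let $R$ be the correlation matrix of $Y$. Mehler's formula gives
$$\mathrm E(D_Y^\top D_Y)=\sum_{l\ge1}c_lR^{\circ l},\qquad c_l\ge0,\quad\sum_lc_l=O(\ell),$$
where $R^{\circ l}$ is the entrywise power. By Schur's inequality, $\|R^{\circ l}\|_{op}\le\|R\|_{op}$. Assumption (A5) gives $|K|^2=O(p)$, and so $\mathrm E|D_YK|^2=O(p\ell)$.

*Step 2: the fit.* We have $(\mathrm{Id}-H^r)\mathbf Y=-(\mathrm{Id}-H^r)D_Y$, and the rank of $H^r$ is at most that of $H$. With $\mathbf Y_c$ the centered data matrix, it follows that
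$$|H^r-H|^2\le2|(\mathrm{Id}-H^r)H|^2\le2|D_Y|^2/\sigma_{\min}^2(\mathbf Y_c)=O_P(\ell).$$
The matrices of fitted values satisfy
$$\hat{\mathbf X}^r-\hat{\mathbf X}=H^rD_X+(\mathrm{Id}-H^r)D_YK+(H^r-H)\mathcal E.$$
Since $\mathcal E$ is independent of $\mathbf Y$, each term has norm $O_P(\sqrt{p\ell})$. The residual matrices differ by the same order and have operator norm $O_P(\sqrt n)$. Hence
$$n^{-1/2}|\hat{\mathbf X}^r-\hat{\mathbf X}|+|S^r-S|=O_P(\epsilon_n).\tag{12}$$
With probability tending to one, the eigenvalues of $S$ and $S^r$ are bounded away from zero and infinity.

*Step 3: fixed $p$.* Here $|x^r-x|=O_P(n^{-1/2})$. By (12) and Lipschitz continuity, the two sets of unnormalized weights in (1) differ by $O_P(\epsilon_n)$ on average. Their average is bounded away from zero in probability, by (8). This proves the first claim.

*Step 4: growing $p$.* Let $k_i(x)=\phi_S(x-\hat X_i)$, $k_i^r(x)=\phi_{S^r}(x-\hat X_i^r)$, and $\bar k=n^{-1}\sum_ik_i$. Let $W_i'(x)$ be the normalized values of $k_i^r(x)$, so that $W_i^r=W_i'(x^r)$. Pinsker's inequality and (12) give
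$$\int\sum_i|W_i'(x)-W_i(x)|\,\bar k(x)\,dx\le\frac2n\sum_i\|k_i^r-k_i\|_1=O_P(\epsilon_n).$$
In the notation of B.2, $\mathrm E\|\bar k-\hat f\|_1=\mathrm E|A(1)-1|\to0$. The density $\hat f$ is in turn close to the true density of $X$. Thus $\sum_i|W_i'(x)-W_i(x)|\to_P0$ for an independent $x$.

It remains to replace $x$ by $x^r$. Apply Step 1 to the sample of size $n+1$ that includes $x$. By exchangeability, the score of $x_k$ in that sample is within $O(\ell/n)$ of $x_k$ in mean square. By the bound on $(\Phi^{-1})'$, it is within $O(1/n)$ of $x_k^r$ in mean square. Hence $|x^r-x|=O_P(\epsilon_n)$.

Gaussian tail bounds and (12) give $\max_i|\hat X_i^r|=O_P(\sqrt{p\log n})$. Up to a common constant, the replacement therefore changes the log-weights by
$$(x^r-x)^\top(S^r)^{-1}\hat X_i^r=O_P\bigl(p\sqrt{\ell\log n/n}\bigr)=o_P(1),$$
uniformly in $i$. This proves the second claim. ∎
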